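# SINGULAR POTENTIALS IN THE POTENTIAL FUNCTION METHOD: THE NUMBER OF CORRECTIONS AND A CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

The error-correction algorithm of Aizerman, Braverman and Rozonoer is studied with the unbounded potential $\|x-y\|^{-s}$, $s>0$, for two disjoint compact classes in a $d$-dimensional normed space. It is proved that the number of corrections is finite for all norms, classes and teaching sequences if and only if $s\ge d-3$. For the maximum norm with $d\ge4$, and classes in the unit ball at a small distance $\rho$, the worst-case number of corrections is polynomial in $1/\rho$ above this exponent, exponential at it, and infinite below it.

If $d\le 3$, or $s>d-2-1/(d-2)$, or the norm is Euclidean, the worst-case number is of order $\rho^{-d}$, which no deterministic algorithm can improve. No fixed, finite, continuous symmetric potential attains this order.

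## 1. Statement of the Problem

**1. Choice of the potential.** In the method of [1], now called the kernel perceptron, a unit charge is placed at each misclassified example, and new points are classified by the sign of the total potential. The convergence proof in [1] requires the potential $K(x,y)$ to be a bounded scalar product in a linearization space. For practical work, Section 5 of [1] recommends a simple decreasing function of the distance, with its steepness found by experiment.

Consider the physical potentials that give the method its name:

$$K(x,y)=\|x-y\|^{-s},\qquad s>0. \tag{1}$$

They contain no length scale to be adjusted. But $K(x,x)=\infty$, so there is no linearization space and the estimate of [1] is void. We ask whether the algorithm converges with these potentials, how fast, and how the answer depends on the norm.

**2. The number of corrections.** Let $X=\mathbb R^d$ carry a norm with unit ball $L$. The classes $A$ and $B$ are disjoint nonempty compact sets, and $S=A\cup B$. Let $N(S,\rho)$ be the least number of balls of radius $\rho$ covering $S$. For $0<\rho\le1$, let $m(\rho)$ be the supremum of the number of corrections over all $A,B\subset L$ at distance at least $\rho$ and all teaching sequences.

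Every bounded set $V$ contains $N(V,\rho)$ points at mutual distances at least $\rho$. Their classes can be chosen so that a given deterministic algorithm errs at each of them. Thus the best possible order of $m(\rho)$ is $\rho^{-d}$.

**3. Results.** For $d\ge3$ put $s_d=d-2-\frac1{d-2}$, so that $s_3=0$. For the potential (1) and small $\rho$ we prove the following.

| Exponent | Every norm | Maximum norm |
|---|---|---|
| $s>s_d$ | $m(\rho)\asymp\rho^{-d}$ | the same |
| $d-3<s\le s_d$ | $m(\rho)\le C\rho^{3-2d}$ | the same |
| $s=d-3>0$ | $m(\rho)\le e^{C/\rho}$ | also $m(\rho)\ge e^{c/\rho}$ |
| $0<s<d-3$ | no general bound | $m(\rho)=\infty$ |

The first line includes Coulomb's exponent $s=d-2$. The exact order in the second line is not determined here.

In contrast, $\rho^dm(\rho)\to\infty$ for every finite continuous symmetric potential. For the maximum norm with $d\ge3$, every finite continuous function of the distance even fails to converge on some pair of classes.

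**4. Earlier work.** The estimate of Novikoff [2] and its later refinements [3] assume feature vectors of finite length. Singular kernels have been used without error correction, both in regression [4] and in classification. The closest such work is [5], where sums of the potentials (1) with $\ell_p$ norms are tested experimentally.

The nearest neighbour rule attains the order $\rho^{-d}$, since it errs at most once in any set of diameter less than $\rho$. Its condensed form is identified in [6] with a kernel perceptron whose Gaussian width is chosen after the data. Here the potential is fixed in advance.

Our treatment of the singularity starts from two ideas in the theory of stability of matter: Onsager's smearing of point charges [7], and the decomposition by ranges of Fefferman and de la Llave [8]. Neither applies directly to a general norm, and Section 3 is mostly concerned with this difficulty.

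The exponent $d-3$ is known in convex geometry. For $0<s<d$, Koldobsky proved that $\|x\|_\infty^{-s}$ is a positive definite distribution exactly when $s\ge d-3$ [9], and that this range is sufficient for every norm [10, 11]. Lemma 2 below is a damped version of that calculation. Positive definiteness alone gives no estimate for point charges, whose self-energy is infinite.

## 2. Algorithm and Energy of the Charges

Put $\sigma=1$ on $A$ and $\sigma=-1$ on $B$. The algorithm starts with $f=0$. An example $x$ is an error if $\sigma(x)f(x)\le0$, and then $\sigma(x)K(\cdot,x)$ is added to $f$. Otherwise $f$ is unchanged. For the potential (1), the value of $f$ at a corrected point is infinite with the right sign, so no point is corrected twice.

Let $x^1,\dots,x^k$ be the first $k$ corrected points and $\sigma_j=\sigma(x^j)$. Adding the error conditions gives, for any symmetric potential,

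$$\sum_{i\ne j}\sigma_i\sigma_jK(x^i,x^j)\le0. \tag{2}$$

All our upper bounds follow from (2). Divergence will follow from the next lemma, which uses Frostman's classical variational argument [12].

**Lemma 1.** *Let $K$ be the potential (1) or a finite continuous symmetric potential. Suppose that the energy*

$$\iint\sigma(x)\sigma(y)K(x,y)\,d\mu(x)\,d\mu(y)$$

*is nonpositive for some probability measure $\mu$ on $S$. Then there is a distribution on $S$ for which independent examples cause infinitely many corrections with probability one.*

**Proof.** The integrand is lower semicontinuous and bounded below on $S\times S$. Hence the energy has a minimizer $\mu$, with value $W\le0$. Put $U(x)=\int\sigma(x)\sigma(y)K(x,y)\,d\mu(y)$.

Varying $\mu$ toward its normalized restriction to any set of positive measure gives $U\ge W$ almost everywhere. Since $\int U\,d\mu=W$, equality holds almost everywhere. By lower semicontinuity, $U\le W$ on the whole support of $\mu$.

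Draw the examples from $\mu$. At every stage $\int\sigma f\,d\mu=\sum_jU(x^j)\le0$. The error set therefore has positive measure, and another correction occurs with probability one. ∎

**Notation.** Choose an Auerbach basis $e_1,\dots,e_d$, so that $\|x\|_\infty\le\|x\|\le\|x\|_1$. We write $|\cdot|$ for Euclidean length and for volume, and put $K(x)=\|x\|^{-s}$ and

$$\widehat F(\xi)=\int F(x)e^{-ix\cdot\xi}dx,\qquad \Delta_uF(x)=F(x+u)+F(x-u)-2F(x).$$

Fix a smooth even probability density $\psi$, supported in $\|x\|_1\le1$, with $\widehat\psi\ge0$. Put $\psi_\eta(x)=\eta^{-d}\psi(x/\eta)$. The letters $c,C$ denote positive constants that may change from line to line.

For $q,\varepsilon,R>0$ define the integrable functions

$$F_{q,\varepsilon}(x)=\int_{\|x\|}^\infty r^{q-d}e^{-\varepsilon r}dr,\qquad \phi_R=F_{2,1/R}.$$

By Brunn's theorem, if $x$ is uniform in $L$ and $\xi\neq0$, the density of $x\cdot\xi$ is even and nonincreasing on $[0,\infty)$. It is thus a mixture of uniform densities on intervals $[-b,b]$. Let $\mathbf E_\xi$ denote the mean over $b$ in this mixture.

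**Lemma 2.** *For every norm and every $\xi\ne0$,*

$$\widehat F_{q,\varepsilon}(\xi)=|L|\,\Gamma(q)\,\mathbf E_\xi\frac{\operatorname{Im}(\varepsilon-ib)^{-q}}{b}. \tag{3}$$

*In particular,*

$$\widehat F_{2,\varepsilon}(\xi)=|L|\,\mathbf E_\xi\frac{2\varepsilon}{(\varepsilon^2+b^2)^2}>0. \tag{4}$$

**Proof.** We have $F_{q,\varepsilon}=\int_0^\infty 1_{rL}\,r^{q-d}e^{-\varepsilon r}dr$. The transform of $1_{rL}$ is $r^d|L|\,\mathbf E_\xi[\sin(rb)/(rb)]$. Integrating in $r$ gives (3), all integrals being absolutely convergent. ∎

The norm need not be smooth. The next lemma uses convexity to limit the total effect of its corners. For $z\in\mathbb Z^d$ put $Q_z=z+[-1,1]^d$.

**Lemma 3.** *Let $d\ge3$. There are numbers $0\le\omega(z)\le C$, with $\sum_{\|z\|\le T}\omega(z)\le CT^{d-1}$ for $T\ge1$, such that*

$$|\Delta_u\phi_R(x)|\le C\|u\|\,\omega(z)\,\|x\|^{2-d}e^{-\|x\|/(2R)} \tag{5}$$

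*whenever $R\ge1$, $x\in Q_z$, $\|x\|\ge d$ and $\|u\|\le1$. Here $C$ depends only on $d$.*

**Proof.** Put

$$\omega_0(z)=\sum_{i=1}^d\big(\|z+2de_i\|+\|z-2de_i\|-2\|z\|\big).$$

Each term is nonnegative. Along a progression with step $2de_i$, the $i$th terms telescope to at most $4d$. The lattice points with $\|z\|\le T$ lie on at most $CT^{d-1}$ such progressions. Hence $\omega(z)=\omega_0(z)+(1+\|z\|)^{-1}$ has the stated bounds.

Let $v$ be the norm minus a supporting affine function at $z$. Then $v$ is convex and nonnegative, and $v(z\pm2de_i)\le\omega_0(z)$. The convex hull of these $2d$ points contains $z+[-2,2]^d$, so $v\le\omega_0(z)$ on that cube. Convexity on the segments from $x$ to $x\pm u/\|u\|$ gives

$$0\le\|x+u\|+\|x-u\|-2\|x\|=\Delta_uv(x)\le2\|u\|\omega_0(z).$$

Write $\phi_R(x)=g(t)$ with $t=\|x\|$. By Taylor's formula,

$$|\Delta_u\phi_R(x)|\le2\|u\|\omega_0(z)|g'(t)|+\|u\|^2\max_{|\tau-t|\le1}|g''(\tau)|.$$

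Here $|g'(t)|=t^{2-d}e^{-t/R}$, and the maximum is at most $Ct^{1-d}e^{-t/(2R)}$. Since $t\asymp1+\|z\|$, (5) follows. ∎

## 3. Convergence of the Algorithm above the Critical Exponent

In this section constants depend only on $d$ and $s$.

**Theorem 1.** *Let the distance between $A$ and $B$ be at least $\rho>0$, and let $D$ be the diameter of $S$. Let $k$ be the number of corrections made with the potential (1) on an arbitrary teaching sequence.*

*(a) If $d\ge3$ and $s>s_d$, then*

$$k\le C\,N(S,\rho).$$

*The same holds for every $s>0$ if $d\le2$ or if the norm is Euclidean.*

*(b) If $d\ge4$ and $d-3<s\le s_d$, then $k\le C\,N(S,\rho)(D/\rho)^{d-3}$.*

The idea is to split the potential into three parts. The short-range part acts mainly between like charges, and its energy grows quadratically as they accumulate. The long-range part, after smoothing, is bounded and positive definite, so it lowers the sum (2) only by an amount proportional to $k$. The third part is the error of smoothing. To keep it small we smooth the longer ranges more finely.

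**Proof of Theorem 1.** First let $d\ge3$ and $\kappa=s+3-d>0$. The algorithm is invariant under dilations, so we may assume $\rho=\rho_0$, where $\rho_0>d$ is a constant chosen below. Then $D\ge\rho_0$.

*Decomposition.* Put $d\lambda(R)=s\,\Gamma(\kappa)^{-1}R^{-\kappa-1}dR$. Since $\int_0^\infty e^{-r/R}d\lambda(R)=sr^{-\kappa}$, we have $K=\int_0^\infty\phi_R\,d\lambda(R)$.

In case (a) choose $a\in[0,1]$ with

$$a>1-\kappa,\qquad a(d-3)<\kappa. \tag{6}$$

This is possible because $s>s_d$ means $(1-\kappa)(d-3)<\kappa$. In case (b) take $a=1$, which satisfies the first inequality. For a constant $\delta\in(0,1)$, also chosen below, put $\eta=\eta(R)=\delta\min(R,D)^{-a}$. Then $K=J+G+H$, where

$$J=\int_0^1\phi_R\,d\lambda,\qquad G=\int_1^\infty\phi_R*\psi_\eta\,d\lambda,\qquad H=\int_1^\infty(\phi_R-\phi_R*\psi_\eta)\,d\lambda .$$

*The part $J$.* Changing the order of integration gives

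$$J(x)=\frac{s}{\Gamma(\kappa)}\int_{\|x\|}^\infty r^{-s-1}\int_r^\infty e^{-t}t^{\kappa-1}dt\,dr.$$

Consequently

$$J(x)\ge c\|x\|^{-s}\quad(\|x\|\le d),\qquad 0\le J(x)\le Ce^{-\|x\|/2}\quad(\|x\|\ge d). \tag{7}$$

*The part $G$.* If $u$ has density $\psi_\eta$, then

$$\phi_R*\psi_\eta(x)=\int_0^\infty\Pr(\|x+u\|\le r)\,r^{2-d}e^{-r/R}dr. \tag{8}$$

The probability is at most $\min(1,C(r/\eta)^d)$, and it vanishes for $r<\|x\|-\eta$. Thus $\phi_R*\psi_\eta(0)\le C\eta^{3-d}\log(2R/\eta)$, and

$$G(0)\le C_\delta\int_1^\infty\min(R,D)^{a(d-3)}R^{-\kappa-1}\log(2R)\,dR\le
\begin{cases}C_\delta&\text{in case (a)},\\ C_\delta D^{d-3}&\text{in case (b)}.\end{cases} \tag{9}$$

By (4), $G$ is positive definite. Therefore

$$\sum_{i\ne j}\sigma_i\sigma_jG(x^i-x^j)\ge-kG(0). \tag{10}$$

*Near pairs.* Formula (8) gives

$$\phi_R*\psi_\eta(x)-\phi_R(x)\le\int_{(\|x\|-\eta)_+}^{\|x\|}\min(1,C(r/\eta)^d)\,r^{2-d}dr\le C\min\Big(1,\frac\eta{\|x\|}\Big)\|x\|^{3-d}.$$

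The last inequality is checked separately for $\|x\|\ge2\eta$ and $\|x\|<2\eta$. With $\kappa'=\min(\kappa,1)$, the last minimum is at most $(\delta/\|x\|)^{\kappa'}$. Hence $H(x)\ge-C\delta^{\kappa'}\|x\|^{-s}$ for $\|x\|\le d$. By (7), for all sufficiently small $\delta$,

$$J(x)+H(x)\ge c_1>0\qquad(0<\|x\|\le d), \tag{11}$$

with $c_1$ independent of $\delta$ and $\rho_0$.

Let $n_z$ be the number of the points $x^1,\dots,x^k$ in the cell $z+[0,1)^d$, and put $P=\sum_zn_z^2$. At least $P-k$ ordered pairs of distinct points are within distance $d$. All such pairs have equal signs, since $\rho_0>d$. Their contribution to (2) through $J+H$ is at least $c_1(P-k)$.

*Far pairs.* For any function $F\ge0$, the inequality $\sum_wn_wn_{w-z}\le P$ gives

$$\sum_{i,j}F(x^i-x^j)\le P\sum_z\sup_{Q_z}F. \tag{12}$$

Since $\psi$ is even, $\phi_R-\phi_R*\psi_\eta$ is the mean of $-\frac12\Delta_u\phi_R$. Apply Lemma 3 and group the points $z$ in dyadic shells. With the suprema restricted to $d\le\|x\|\le D$, we obtain

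$$\sum_z\sup_{Q_z}|\phi_R-\phi_R*\psi_\eta|\le C\eta\sum_{1\le2^l\le CD}2^le^{-c2^l/R}\le C\eta\min(R,D)\le C\delta R^{1-a}.$$

This is $\lambda$-integrable over $R\ge1$, because $a>1-\kappa$. By (12), the pairs at distance greater than $d$ contribute at least $-C\delta P$ through $H$.

Through $J$, only pairs of opposite signs contribute negatively. They are at distance at least $\rho_0$, so by (7) and (12) their contribution is at least $-Ce^{-\rho_0/4}P$.

*Conclusion.* Substituting these estimates in (2) gives

$$0\ge c_1(P-k)-C(\delta+e^{-\rho_0/4})P-kG(0).$$

Fix $\delta$ and $\rho_0$ so that (11) holds and $C(\delta+e^{-\rho_0/4})\le c_1/2$. Then $P\le C(1+G(0))k$. At most $CN(S,\rho_0)$ cells are occupied, so $k^2\le CN(S,\rho_0)P$ by Cauchy's inequality. Hence

$$k\le C(1+G(0))N(S,\rho_0),$$

and (9) gives both estimates.

A space of dimension $d\le2$ embeds isometrically in a normed space of dimension 3, where $s_3=0$.

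For the Euclidean norm use instead $K=\Gamma(s)^{-1}\int_0^\infty e^{-|x|/R}R^{-s-1}dR$. The part $J$ with $R<1$ satisfies (7). The part $G$ with $R\ge1$ is already bounded and positive definite. The same argument applies with $H=0$. ∎

**Remark 1.** In case (a) the estimate matches the lower bound of Section 1 up to a constant, on every bounded set and at every scale. For example, on a fixed compact smooth surface of dimension $n$ it is of order $\rho^{-n}$.

**Remark 2.** Theorems 2–4 of [1], on random teaching sequences and on termination, use the potential only through a finite bound on the number of corrections. They therefore carry over to the cases covered by Theorem 1.

**Remark 3.** The Euclidean potential also has an estimate independent of the dimension. Suppose that $S$ lies in the unit ball and $\sigma(x)(u\cdot x+b)\ge\gamma>0$ on $S$, where $|u|=1$. Then $|b|\le1$ and $\gamma\le1$. Write

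$$K=\Gamma(s/2)^{-1}\int_0^\infty e^{-\alpha|x|^2}\alpha^{s/2-1}d\alpha .$$

For $\frac12\le\alpha\le1$, keeping the first two terms of the series of $e^{2\alpha x\cdot y}$ gives

$$\sum_{i,j}\sigma_i\sigma_je^{-\alpha|x^i-x^j|^2}\ge\Big|\sum_j\sigma_je^{-\alpha|x^j|^2}(1,x^j)\Big|^2\ge\frac{k^2\gamma^2}{2e^2}.$$

Split the integral at $\alpha_0\ge1$. Opposite charges are at least $2\gamma$ apart, so (2) yields

$$0\ge c\gamma^2k^2-C\alpha_0^{s/2}k-C\gamma^{-s}e^{-\alpha_0\gamma^2}k^2,$$

with constants depending only on $s$. Taking $\alpha_0=C'\gamma^{-2}\log(2/\gamma)$ with $C'$ large gives $k\le C\gamma^{-2-s}\log^{s/2}(2/\gamma)$. For small $s$, one potential thus combines the covering estimate with an exponent close to that of Novikoff's bound $\gamma^{-2}$.

## 4. The Critical Exponent. Conditions for Divergence

In this section constants may also depend on the norm.

**Theorem 2.** *Let $d\ge4$ and $s=d-3$. For every norm, the potential (1) satisfies $m(\rho)\le e^{C/\rho}$ for $0<\rho\le1$.*

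**Theorem 3.** *Let $d\ge4$, and use the potential (1) with the maximum norm.*

*(a) If $s=d-3$, then $m(\rho)\ge e^{c/\rho}$ for all sufficiently small $\rho$.*

*(b) If $0<s<d-3$, there are classes $A,B\subset L$ and a distribution on $A\cup B$ for which independent examples cause infinitely many corrections with probability one.*

At the critical exponent $\widehat K$ is nonnegative, but it may vanish on an open cone. The transform of a compactly supported charge cannot be confined to that cone, and this gives convergence. It can, however, be exponentially small outside the cone, and this makes convergence slow.

**Proof of Theorem 2.** *The transform of $K$.* Since $s\phi_R\uparrow K$ as $R\to\infty$, formula (4) shows that $\widehat K$ is a nonnegative tempered measure.

Let $\|u\|\le1$. Letting $R\to\infty$ in (5) and summing over dyadic shells gives

$$\int_{\|x\|\ge d}|\Delta_uK|^2dx\le C\sum_{l\ge0}2^{l(d-1)}2^{l(4-2d)}<\infty .$$

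Thus $\Delta_uK\in L^1+L^2$, and its transform $-4\sin^2(u\cdot\xi/2)\widehat K$ is a locally integrable function. Varying $u$, we see that $\widehat K$ has a density away from the origin.

This density is homogeneous of degree $-3$. It is not zero almost everywhere, since $K$ is not a polynomial. Hence there is a set $E\subset\{|\xi|\le1\}$ of positive measure such that, for each $T\ge1$,

$$\widehat K\ge cT^{-3}\quad\text{almost everywhere on }TE. \tag{13}$$

*Smoothing from below.* Put $\Lambda(x,\tau)=K*\psi_{\tau\|x\|}(x)/K(x)$. The bound $K*\psi_t\le Ct^{-s}$, together with the Lipschitz property of the norm for $\tau\le\frac12$, gives

$$\Lambda\le C\tau^{-s},\qquad|\Lambda-1|\le C\min(1,\tau).$$

Choose $\tau_0$ so that $\Lambda\le\frac12$ for $\tau\ge\tau_0$. For $0<\theta<1$ and $\eta>0$ define

$$G=\int_1^\infty K*\psi_{\eta t}\;\theta t^{-\theta-1}dt.$$

With $\beta=\eta/\|x\|$ we have

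$$\frac{G(x)}{K(x)}-1=\theta\beta^\theta\int_\beta^\infty(\Lambda(x,\tau)-1)\tau^{-\theta-1}d\tau .$$

The last integral is negative if $\beta\ge\tau_0$. Otherwise it is at most $C\tau_0^{1-\theta}/(1-\theta)-\tau_0^{-\theta}/(2\theta)$. Fix $\theta$ so small that this is negative too. Then

$$0\le K(x)-G(x)\le C\eta^\theta\|x\|^{-s-\theta},\qquad G(0)\le C\eta^{-s}.$$

Put $\nu=k^{-1}\sum_j\sigma_j\delta_{x^j}$. In (2) the difference $K-G$ contributes negatively only for opposite charges, so

$$\iint G(x-y)\,d\nu(x)\,d\nu(y)\le C\eta^{-s}k^{-1}+C\eta^\theta\rho^{-s-\theta}.$$

Apply Parseval's formula to the left side, and retain only $1\le t\le2$ and $\xi\in TE$. If $\eta T\le c$, then $\widehat\psi(\eta t\xi)\ge\frac12$ there. By (13),

$$cT^{-3}I\le C\eta^{-s}k^{-1}+C\eta^\theta\rho^{-s-\theta},\qquad I=\int_{TE}|\widehat\nu|^2d\xi. \tag{14}$$

*A lower bound for $I$.* Let $\Psi$ equal $1$ and $-1$ on the $\rho/3$-neighbourhoods of $A$ and $B$ respectively, and zero elsewhere. Fix a real Schwartz function $\chi$ of integral one, with $\widehat\chi$ supported in $|\xi|\le1$. For $T=C/\rho$ with $C$ large, the convolution of $\Psi$ with $T^d\chi(Tx)$ differs from $\sigma$ by at most $\frac12$ on $S$. Its integral against $\nu$ is then at least $\frac12$. Since $\int|\Psi|\le C$, Fourier inversion gives

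$$\sup_{|\xi|\le T}|\widehat\nu|\ge cT^{-d}.$$

We use the inequality of Brudnyi and Ganzburg [13]. If $V\subset\mathbb R^d$ is a convex body, $E'\subset V$ has positive measure, and $p$ is a real polynomial of degree at most $n$, then

$$\sup_V|p|\le(4d|V|/|E'|)^n\sup_{E'}|p|.$$

Take $V=\{|\xi|\le T\}$, and let $E'$ be the part of $TE$ where $|\widehat\nu|^2\le2I/|TE|$. Then $|E'|\ge|TE|/2\ge c|V|$. Since $\nu$ has total variation one and support in $L$, the Taylor polynomial of $\widehat\nu$ of degree $n-1$ approximates it on $V$ within $(CT/n)^n$. Applying the inequality to the real and imaginary parts of this polynomial gives

$$cT^{-d}\le C^n\big(\sqrt I+(CT/n)^n\big).$$

For $n=\lceil C'T\rceil$ with $C'$ large, the second term contributes at most half of the left side. Hence $I\ge e^{-C/\rho}$.

Finally take $\eta=e^{-C''/\rho}$, with $C''$ so large that $\eta T\le c$ and the term $C\eta^\theta\rho^{-s-\theta}$ in (14) is at most half of $cT^{-3}I$. Then (14) gives $k\le e^{C/\rho}$. ∎

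**Proof of Theorem 3.** Here $L=[-1,1]^d$. Consider the cone

$$\Sigma=\{\xi:\ |\xi_2|+\dots+|\xi_d|<|\xi_1|/2\}.$$

For $\xi\in\Sigma$ and $x$ uniform in $L$, the density of $x\cdot\xi$ is constant on $[-|\xi_1|/2,|\xi_1|/2]$. Hence in Lemma 2

$$|\xi_1|/2\le b\le3|\xi_1|/2. \tag{15}$$

*Part (b).* Passing to a coordinate subspace, we may assume $d=\lfloor s\rfloor+4$. Then $q=d-1-s\in(2,3]$, and $sF_{q,\varepsilon}\uparrow K$ as $\varepsilon\to0$. By (3) and (15), uniformly on compact subsets of $\Sigma$,

$$\widehat F_{q,\varepsilon}(\xi)\to|L|\,\Gamma(q)\sin(\pi q/2)\,\mathbf E_\xi b^{-q-1}<0 .$$

Take a nonzero real Schwartz function $w$ with $\widehat w$ compactly supported in $\Sigma$. Then $\iint K(x-y)w(x)w(y)\,dx\,dy<0$, in agreement with [9].

By dominated convergence this remains true, for small $t>0$, when $w$ is restricted to the union of the compact sets $A=\{w\ge t\}$ and $B=\{w\le-t\}$. Dilate these sets into $L$ and apply Lemma 1, with $\mu$ proportional to $|w|$.

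*Part (a).* Fix a smooth function $h$ on $\mathbb R$ with $h(t+2)=-h(t)$. On $[-1,1]$ let it satisfy $0\le h\le1$, equal $1$ for $|t|\le\frac14$, and vanish for $|t|\ge\frac12$. Put

$$w(x)=e^{-|x|^2/\rho}h(x_1/\rho).$$

We first show that this charge has an exponentially small potential. Expanding $h$ in a Fourier series gives

$$\widehat w(\xi)=(\pi\rho)^{d/2}\sum_{n\ \mathrm{odd}}h_n\exp\Big(-\frac\rho4\Big|\xi-\frac{\pi n}{2\rho}e_1\Big|^2\Big),\qquad\sum|h_n|<\infty .$$

Outside $\Sigma$ we have $|\xi-te_1|^2\ge c(|\xi|^2+t^2)$ for all real $t$. Hence $|\widehat w(\xi)|\le Ce^{-c/\rho}e^{-c\rho|\xi|^2}$ there. By (4), Parseval's formula and the bound $sF_{2,\varepsilon}\le K$,

$$\int_{\mathbb R^d\setminus\Sigma}\widehat F_{2,\varepsilon}|\widehat w|\,d\xi\le Ce^{-c/\rho}\int\widehat F_{2,\varepsilon}\,e^{-c\rho|\xi|^2}d\xi\le C\rho^{-s/2}e^{-c/\rho}.$$

Inside $\Sigma$, (4) and (15) give $\widehat F_{2,\varepsilon}\le C\varepsilon^{1/2}|\xi|^{-7/2}$. Since $d\ge4$, the corresponding integral over $\Sigma$ tends to zero with $\varepsilon$. Therefore $\sup|K*w|\le Ce^{-c/\rho}$. Outside $L$ we have $|w(x)|\le e^{-1/(2\rho)}e^{-|x|^2/2}$, so also

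$$\sup|K*(w1_L)|\le Ce^{-c/\rho}. \tag{16}$$

Let the classes be the alternating slabs

$$A=\{x\in L:\ x_1/\rho\in4\mathbb Z+[-\tfrac12,\tfrac12]\},\qquad B=\{x\in L:\ x_1/\rho\in4\mathbb Z+[\tfrac32,\tfrac52]\}.$$

They are at distance $\rho$. Show the origin first, and then keep showing misclassified points for as long as any exist. Suppose that none remains after $k$ corrections. Then $fw\ge0$ on $L$.

On the cube $\|x\|\le r=\frac14\rho k^{-1/s}$ we have $w\ge c$. The charge at the origin gives $f\ge r^{-s}-k\rho^{-s}\ge1$ there. With (16), we obtain

$$c\rho^dk^{-d/s}\le\int_Lfw\,dx=\sum_j\sigma_j\,K*(w1_L)(x^j)\le Cke^{-c/\rho}.$$

Thus $k\ge e^{c/\rho}$ for small $\rho$. ∎

Any pair of classes can be dilated into $L$, so Theorems 1–3 give the following criterion.

**Corollary.** *The potential (1) yields finitely many corrections for every norm on $\mathbb R^d$, every pair of disjoint compact classes and every teaching sequence if and only if $s\ge d-3$.*

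**Remark 4.** For Newton's potential $1/\|x-y\|$ the condition is $d\le4$. These are the dimensions in which the Busemann–Petty problem on sections of convex bodies has an affirmative answer. Both facts depend on the sign of the transform of $\|x\|^{-1}$ [10, 11].

## 5. Comparison with Continuous Potentials

We now show that a finite continuous symmetric potential cannot match Theorem 1(a). The bound concerns the actual number of corrections and does not assume positive definiteness.

**Theorem 4.** *Let $K$ be a finite continuous symmetric function on $L\times L$, and put*

$$\Omega(\rho)=\sup\{|K(x,y)-K(x',y)|:\ x,x',y\in L,\ \|x-x'\|\le\rho\}.$$

*There is $c>0$ such that, for all sufficiently small $\rho$,*

$$m(\rho)\ge c\,\rho^{-d}/\Omega(\rho),$$

*where $c/0=\infty$. In particular $\rho^dm(\rho)\to\infty$, and $m(\rho)\ge c\rho^{-d-1}$ if $K$ is Lipschitz.*

The reason is that a correction changes $f$ by almost the same amount at two nearby points. Many corrections are therefore needed to give them opposite signs.

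**Proof of Theorem 4.** If $K(x,x)\le0$ for some $x$, repeating this point causes infinitely many corrections. If $K$ is constant, no two points can be separated. In both cases $m(\rho)=\infty$.

Otherwise $K(x,y)/K(x,x)$ is continuous and equals one on the diagonal. By symmetry it is not identically one, so it takes a noninteger value. There are therefore disjoint closed balls $U,V\subset L$ and $c_0>0$ such that

$$\operatorname{dist}\big(K(x,y),\,K(x,x)\mathbb Z\big)\ge2c_0\qquad(x\in U,\ y\in V). \tag{17}$$

For small $\rho$ choose at least $c\rho^{-d}$ triples $(x,x',y)$ with $x,x'\in U$, $y\in V$ and $\|x-x'\|=\rho$, all the chosen points being at mutual distances at least $\rho$. We treat the triples in turn and assign classes as we go. Since the algorithm is deterministic, this defines a fixed pair of classes and a fixed teaching sequence.

If $f(x)$ is at distance less than $c_0$ from $K(x,x)\mathbb Z$, show $y$ with a class that makes it an error. By (17), in either case we now have

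$$\operatorname{dist}\big(f(x),K(x,x)\mathbb Z\big)\ge c_0 .$$

Name the points $x,x'$ as $x^+,x^-$ so that $f(x^+)\le f(x^-)$. Assign $x^+$ to $A$ and $x^-$ to $B$, and show them alternately.

After $j$ corrections on this pair,

$$f(x^+)-f(x^-)\le j\Omega(\rho),\qquad |f(x)|\ge\operatorname{dist}\big(f(x),K(x,x)\mathbb Z\big)\ge c_0-j\Omega(\rho).$$

If both points are classified correctly, then $|f(x)|<f(x^+)-f(x^-)$. This requires $j>c_0/(2\Omega(\rho))$. Each triple can thus be made to cause at least $c_0/(2\Omega(\rho))$ corrections, and summing over the triples proves the theorem. ∎

**Remark 5.** Theorem 4 covers the Gaussian potential recommended in [1] and the potential $e^{-\alpha\|x-y\|}$, for every fixed steepness $\alpha$.

**Remark 6.** For the maximum norm with $d\ge3$ the difference is greater. Misiewicz [14] proved that if $g$ is continuous on $[0,\infty)$ and $g(\|x\|_\infty)$ is positive definite, then $g$ is constant. Hence for every continuous $g$, constant or not, some nonzero signed measure on a finite set has nonpositive energy. By Lemma 1, the algorithm with potential $g(\|x-y\|_\infty)$ diverges on some pair of finite classes. In the same space, Theorem 1 shows that the potential $\|x-y\|_\infty^{2-d}$ makes at most $CN(S,\rho)$ corrections on every pair of compact classes at distance $\rho>0$.

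## LITERATURE CITED

1. M. A. Aizerman, E. M. Braverman, and L. I. Rozonoer, Theoretical foundations of the potential function method in pattern recognition learning, Avtomatika i Telemekhanika, 25, No. 6 (1964).
2. A. B. J. Novikoff, On convergence proofs for perceptrons, Symposium on the Mathematical Theory of Automata, Polytechnic Institute of Brooklyn (1962).
3. M. Mohri and A. Rostamizadeh, Perceptron mistake bounds, arXiv:1305.0208 (2013).
4. L. Devroye, L. Györfi, and A. Krzyżak, The Hilbert kernel regression estimate, J. Multivariate Anal., 65 (1998).
5. E. Boczko, A. Di Lullo, and T. Young, Binary classification based on potentials, arXiv:0812.3145 (2008).
6. E. Christiansen, An upper bound on prototype set size for condensed nearest neighbor, arXiv:1309.7676 (2013).
7. L. Onsager, Electrostatic interaction of molecules, J. Phys. Chem., 43 (1939).
8. C. Fefferman and R. de la Llave, Relativistic stability of matter I, Rev. Mat. Iberoamericana, 2 (1986).
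9. A. Koldobsky, Positive definite distributions and subspaces of $L_{-p}$ with applications to stable processes, Canad. Math. Bull., 42 (1999); arXiv:math/9610208.
10. R. J. Gardner, A. Koldobsky, and T. Schlumprecht, An analytic solution to the Busemann–Petty problem on sections of convex bodies, Ann. of Math., 149 (1999).
11. A. Koldobsky, Fourier Analysis in Convex Geometry, American Mathematical Society (2005).
12. B. Fuglede, On the theory of potentials in locally compact spaces, Acta Math., 103 (1960).
13. Yu. A. Brudnyi and M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR-Izv., 7 (1973).
14. J. Misiewicz, Positive definite norm dependent functions on $\ell^\infty$, Statist. Probab. Lett., 8 (1989).
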